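# Selecting the Best Few with Ratings and Comparisons: The Rate of Surrogate Allocation and an Optimal Warm Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how quickly a decision-maker can learn which $k$ of $I$ items to select when paying for binary ratings and pairwise comparisons. Goldberger and Rudi (2026a) proposed Surrogate Allocation (SA) for this problem. They proved that its expected opportunity cost (EOC) vanishes as the budget $R$ grows, assuming that the approximate posterior is accurate. For their probit model with Gaussian variational updates, we remove that assumption and prove a polynomial rate for every Gaussian prior. The bound is $R^{-1/2+o(1)}$ unless the prior is diffuse. A matching lower bound holds for exchangeable priors on at least four items whenever comparisons are more precise than ratings. The exponent of SA is therefore exactly $1/2$ for the model parameters of all their base experiments. Finally, we show that the best achievable EOC is $(C^*+o(1))/R$ for an explicit $C^*$. SA attains this value after a warm start that uses a vanishing share of the budget.

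## 1. Introduction

This paper studies a decision-maker who buys human judgments one at a time and must eventually select $k$ items. Each judgment is a thumbs-up/thumbs-down rating or a comparison of two items, and the two forms differ in cost and precision. Performance is measured by the expected opportunity cost, the prior average of the utility lost relative to the best set.

Goldberger and Rudi (2026a), henceforth GR, introduced the SA policy for this problem. Their consistency theorem states that its EOC tends to zero if the approximate posterior moments track the exact ones (their Assumption 2). It gives no rate and no comparison with the optimal policy. We provide both. Theorem 1 gives a rate for SA with no accuracy assumption. Theorem 2 shows that the exponent $1/2$ in that rate cannot be improved. Theorem 3 finds the optimal EOC, including its constant, and shows that a small change to SA attains it.

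Three lines of work are relevant. The first concerns the prior-averaged loss. For selecting the best of several Bernoulli arms, Komiyama et al. (2021) show that the optimal loss has order $1/R$ and is driven by near ties. Their upper and lower constants differ by a factor of $4.8$. We borrow their reduction to near ties and their use of a uniform first stage. Their setting has neither comparisons nor approximate inference.

The second concerns fixed utilities. For independent items that are sampled directly, Goldberger and Rudi (2026b) show that a related surrogate policy attains at least half of the best exponential decay rate of the posterior EOC. Such exponents vanish near ties, so they do not determine the prior average. Greedy design for estimation goes back to Wynn (1970), and Li and Zhao (2024) analyze adaptive versions on compact parameter spaces. Our constant involves the best design for one contrast, a problem due to Elfving (1952).

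The third concerns approximate inference. Phan et al. (2019) construct approximate posteriors under which Thompson sampling explores too little. We find a related failure for the standard variational approximation. SA judges an item by a Gaussian tail fitted near its current estimate, and the true probit tail can be much heavier. While two other items are nearly tied, SA can dismiss the best item on too little evidence. Such ties have probability of order $R^{-1/2}$, which explains the exponent.

In what follows, §2 describes the model and the policy, §3 establishes the rate of SA, §4 treats the optimal rate, and §5 concludes. The proofs are in the Appendix.

## 2. Model and objective

### 2.1. Generative model

The model is that of GR. Fix $1\le k<I$. The utilities are $\theta\sim N(\mu_0,\Sigma_0)$, with $\Sigma_0$ positive definite and density $p_0$. An evaluation $(i,j)$, $0\le j<i\le I$, is a rating if $j=0$ and a comparison otherwise. We identify it with its direction $L=e_i-e_j$, where $e_0=0$, and use the subscripts $L$ and $ij$ interchangeably.

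For a utility vector $x$, put $x_L=x_i-x_j$, where $x_0=\theta_0$ is the known rating threshold. The outcome $X\in\{-1,1\}$ satisfies
$$\mathbb P(X=1\mid\theta)=\Phi(\beta_L\theta_L).$$
The precision $\beta_L\in(0,1]$ and the cost $r_L>0$ equal $(\beta_0,r_0)$ for ratings and $(\beta_1,r_1)$ for comparisons. The Fisher information of an evaluation is
$$J_L(\theta)=\beta_L^2h(\beta_L\theta_L),\qquad h(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)}.$$

### 2.2. Sequential evaluation process

Evaluations are chosen adaptively until the remaining budget pays for none. After round $t$, the belief $N(\mu_t,\Sigma_t)$ is the Gaussian variational approximation of the exact posterior $p_t$. That is, it minimizes $\mathrm{KL}(N(\mu,\Sigma)\,\|\,p_t)$. This is one of the updates in Approximation 1 of GR.

Let $S(x)$ index the $k$ largest coordinates of $x$, and let $T$ be the last round. The objective is
$$\mathrm{EOC}_R=\mathbb E[\mathrm{OC}],\qquad \mathrm{OC}=\sum_{i\in S(\theta)}\theta_i-\sum_{i\in S(\mu_T)}\theta_i .$$
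All model parameters stay fixed as $R\to\infty$.

### 2.3. Surrogate allocation

Drop the round index. For an affine threshold $a(x)=q+b^\top(x-\mu)$, the mismatch loss is
$$\mathcal M(x)=\sum_{\ell\in S(\mu)}(a(x)-x_\ell)^++\sum_{\ell\notin S(\mu)}(x_\ell-a(x))^+ .$$
SA picks $(q,b)$ to minimize the expectation of $\mathcal M$ under $N(\mu,\Sigma)$. Call the minimum $M^*$. Define
$$\sigma_L^2=L^\top\Sigma L,\qquad \alpha_L=\frac{\beta_L\mu_L}{\sqrt{1+\beta_L^2\sigma_L^2}},\qquad \eta_L=\frac{\beta_L^2h(\alpha_L)}{1+\beta_L^2\sigma_L^2},\qquad\delta_L=\eta_L\sigma_L^2 .$$
The score $G(L)$ is the decrease in expected mismatch loss, per unit cost, when $\Sigma$ is replaced by $\Sigma-\eta_L\Sigma LL^\top\Sigma$ and the mean and threshold are held fixed.

Put $g_\ell=e_\ell-b$, $\sigma_\ell^2=g_\ell^\top\Sigma g_\ell$ and $z_\ell=(\mu_\ell-q)/\sigma_\ell$. GR (§4.1) show that $G(L)=r_L^{-1}\sum_\ell\Gamma_\ell(L)$, where
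$$\Gamma_\ell(L)=\int_0^{u_\ell(L)}\frac{\sigma_\ell}{2\sqrt{1-x}}\,\phi\Big(\frac{z_\ell}{\sqrt{1-x}}\Big)dx,\qquad u_\ell(L)=\frac{\eta_L(g_\ell^\top\Sigma L)^2}{\sigma_\ell^2}.\tag{1}$$
A term with $\sigma_\ell=0$ is omitted. SA conducts an affordable evaluation of largest score, with ties broken in a fixed order.

## 3. The rate of surrogate allocation

### 3.1. Upper bound

We measure the spread of the prior by
$$\tau=\min\Big\{\beta_0^2\max_i\operatorname{Var}(\theta_i),\ \ \beta_1^2\max_{i,j\ge1}\operatorname{Var}(\theta_i-\theta_j)\Big\}.$$

**Theorem 1.** *For every Gaussian prior and every $\varepsilon>0$, there is a constant $C$ such that, for all large $R$, SA satisfies*
$$\mathrm{EOC}_R\le(\log R)^C R^{-1/2}+R^{-1/\tau+\varepsilon}.$$
*The same holds for any policy that follows SA until a fixed positive share of the budget is spent and then allocates arbitrarily.*

The second statement covers the policy of GR that switches to the knowledge gradient, for any fixed positive switching point.

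**Proof idea.** If the final selection is wrong, the belief was in doubt about the top-$k$ set in every round. Optimality of the threshold then supplies two items close to it and an evaluation that removes a definite share of their uncertainty. An evaluation already conducted $N$ times removes a share of only about $1/N$, so SA cannot repeat it many times. Some evaluation is repeated order $R$ times, which forces either a near tie or an extreme estimate.

### 3.2. Lower bound

**Theorem 2.** *Let the prior be $N(0,s\,\mathrm{Id})$, let $I\ge4$, and let $\beta_1>\beta_0$. For all $k,s,\theta_0,r_0,r_1$ and every $\varepsilon>0$, SA satisfies $\mathrm{EOC}_R\ge R^{-1/2-\varepsilon}$ for all large $R$.*

**Corollary 1.** *If in addition $s\beta_0^2\le2$, then SA satisfies $\mathrm{EOC}_R=R^{-1/2+o(1)}$.*

The base experiments of GR have $I\ge10$, $s=10$, $\beta_0=0.316$ and $\beta_1=0.439$, so the corollary applies to each of those models.

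**Proof idea.** Place item 1 at a large utility $y$, tie items 2 and 3 at the cutoff near $y^2$, and put the other items much farther from $\theta_0$. SA keeps comparing the tied pair and eventually evaluates every other item only by ratings. It rates item 1 just often enough to keep $z_1^2$ of order $\log R$. Those ratings carry only about $(\log R)/y^2$ nats of evidence against item 1 being better than the tied pair.

## 4. The optimal rate

Suppose two items are tied at utility $x$. The decision-maker can compare them or rate both. The better option estimates their difference with variance $v(x)/R$, where
$$v(x)=\min\Big\{\frac{\pi r_1}{2\beta_1^2},\ \frac{4r_0}{\beta_0^2\,h(\beta_0(x-\theta_0))}\Big\}.$$
Let $\mathcal T_{ij}$ be the set of $\vartheta\in\mathbb R^I$ such that $\vartheta_i=\vartheta_j$, exactly $k-1$ coordinates are larger, and the rest are smaller. Define
$$C^*=\frac12\sum_{1\le i<j\le I}\int_{\mathcal T_{ij}}v(\vartheta_i)\,p_0(\vartheta)\prod_{\ell\ne j}d\vartheta_\ell .$$
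*Warm-started SA* conducts each evaluation $\lfloor R/(\log R\sum_Lr_L)\rfloor$ times and then follows SA. The warm start uses at most a share $1/\log R$ of the budget.

**Theorem 3.** *For every Gaussian prior:*

1. *Every sequence of policies, with any selection rule, satisfies $\liminf_{R\to\infty}R\cdot\mathrm{EOC}_R\ge C^*$.*
2. *Warm-started SA satisfies $\lim_{R\to\infty}R\cdot\mathrm{EOC}_R=C^*$.*

**Proof idea.** At a tie, no evaluation provides more than $1/v$ units of information about the gap per unit cost. This gives the lower bound. After the warm start, all items but two are settled, and the surrogate agrees with the loss of that pair up to a negligible error. Each greedy step then raises the precision of the gap at the best possible rate.

The formula also shows when ratings enter the optimal constant. The second term of $v$ is the smaller one for some $x$ exactly when $r_1/\beta_1^2>4r_0/\beta_0^2$.

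## 5. Concluding remarks

SA explores enough to guarantee a polynomial rate, but in general not enough to reach the optimal rate $1/R$. A vanishing share of uniform exploration makes it optimal, including the constant.

The results are asymptotic. The configurations behind Theorem 2 have very small prior probability, so the theorem does not conflict with the good small-budget performance reported by GR. We treat the probit link and a variational fit to the full posterior, whereas their consistency theorem allows other links and updates. We have not determined the exact exponent of SA outside the setting of Corollary 1.

## Appendix A. Preliminaries

### A.1. Notation

The constants $c,C>0$ depend only on the model, and $\Lambda$ denotes a factor of the form $(\log R)^C$. All three may change from line to line. Write $\|x\|_A^2=x^\top Ax$ and $\Psi(m,\sigma)=\mathbb E(\sigma Z-m)^+$, with $Z$ standard normal. The Bernoulli relative entropy is denoted by $\mathrm{kl}$.

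Given $\theta$, generate an independent i.i.d. stream of outcomes for each $L$. Let $N_L$ be the number of entries revealed so far, and let $f_{L,n}(x)$ be the sum of $-\log\Phi(X\beta_Lx)$ over the first $n$ entries. Up to a constant, the negative log posterior is
$$F(x)=\tfrac12\|x-\mu_0\|_{\Sigma_0^{-1}}^2+\sum_Lf_{L,N_L}(x_L).$$

We use the following standard properties of the normal distribution. The function $\kappa=-(\log\Phi)''$ is Lipschitz, satisfies $c\phi\le\kappa\le1$, and obeys $\Phi(x)\kappa(x)+\Phi(-x)\kappa(-x)=h(x)$. The function $h$ is Lipschitz, and
$$c\phi(x)\le h(x)\le C(1+|x|)\phi(x),\qquad h\le h(0)=2/\pi,\qquad h(x)\ge x^2\Phi(-x)\quad(x>0).$$

Put $w_\ell=\phi(z_\ell)/\sigma_\ell$ and $\omega_\ell=\sigma_\ell\phi(z_\ell)$. By Theorem 1 of GR and the proof of their Corollary 1, the optimal threshold is of one of two kinds.

- *Exceptional:* $(q,b)=(\mu_j,e_j)$ for some item $j$. We then set $w_j=\omega_j=0$.
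- *Regular:* all $\sigma_\ell>0$, $\sum_\ell\Phi(z_\ell)=k$, and $b_\ell=w_\ell/\sum_iw_i$.

In both cases $b$ is a probability vector.

### A.2. Supporting lemmas

Let $Y\sim N(\mu,\Sigma)$. The first-order conditions of the variational problem are (Opper and Archambeau 2009)
$$\mathbb E\nabla F(Y)=0,\qquad \Sigma^{-1}=\mathbb E\nabla^2F(Y)=\Sigma_0^{-1}+\sum_L\lambda_LLL^\top,\qquad\lambda_L=\mathbb Ef''_{L,N_L}(Y_L).\tag{2}$$

**Lemma A.1.**

1. *$F(\mu)\le\min F+I$.*
2. *$cN_L\phi(\alpha_L)\le\lambda_L\le N_L$, and $\delta_L\le C(1+|\alpha_L|)/N_L$.*
3. *In a run with budget $R$, if $F(x)\le F(\mu)+C\log R$, then $\|x-\mu\|_{\Sigma^{-1}}\le\Lambda$.*

*Proof.* Gaussian integration by parts and (2) give $\mathbb E[\nabla F(Y)(Y-\mu)^\top]=\mathrm{Id}$. Take expectations in $F(x)\ge F(Y)+\nabla F(Y)^\top(x-Y)$. This gives $F(x)\ge\mathbb EF(Y)-I\ge F(\mu)-I$, which is part 1.

For part 2, use $c\phi\le\kappa\le1$, $\Sigma\preceq\Sigma_0$, and $\mathbb E\phi(\beta_LY_L)=\phi(\alpha_L)/\sqrt{1+\beta_L^2\sigma_L^2}$. The bound on $\delta_L$ follows from $\sigma_L^2\le1/\lambda_L$.

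For part 3, let $n=\|x-\mu\|_{\Sigma^{-1}}>0$ and $W=(x-\mu)^\top\nabla F(Y)$. By convexity, $W\le F(x)-F(\mu)+Q$, where
$$Q=F(\mu)-F(Y)+\nabla F(Y)^\top(Y-\mu)\ge0,\qquad\mathbb EQ\le I.$$
Since $\mathbb EW=0$, we get $\mathbb E|W|\le C\log R$. Since $\nabla F$ is $CR$-Lipschitz, $\mathbb EW^2\le CR^2n^2$. The standard normal variable $Z=(x-\mu)^\top\Sigma^{-1}(Y-\mu)/n$ satisfies $\mathbb E[WZ]=n$. Split this expectation at $|Z|=3\sqrt{\log R}$ and apply Cauchy–Schwarz to the tail. The result is $n\le C(\log R)^{3/2}+o(1)\,n$. ∎

The next lemma collects what we need about the scores.

**Lemma A.2.**

1. *$u_\ell(L)\le\delta_L$, and $\frac18\omega_\ell\min\{u_\ell(L),(1+z_\ell^2)^{-1}\}\le\Gamma_\ell(L)\le\omega_\ell u_\ell(L)$.*
2. *If $i\in S(\mu)$ and $j\notin S(\mu)$, then $\Psi(\mu_i-\mu_j,\sigma_{ij})\le M^*\le I\max_\ell\omega_\ell$.*
3. *If $\sigma_\ell>0$, then $u_\ell(L)\ge\eta_L\sigma_\ell^2/4$ for some rating $L$, and also for some comparison $L$.*
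4. *If $\ell$ maximizes $\omega_\ell$, then some item $j\ne\ell$ satisfies*
$$u_\ell(e_\ell-e_j)\ge\eta_{\ell j}\sigma_\ell^2,\qquad\sigma_{\ell j}\le C\sigma_\ell,\qquad|\mu_\ell-\mu_j|\le C(1+|z_\ell|)\sigma_\ell.$$

*Proof.* In part 1, the first claim is Cauchy–Schwarz. The integrand in (1) is at most $\omega_\ell/(2\sqrt{1-x})$, and it is at least $\omega_\ell/4$ for $x\le1/(2+2z_\ell^2)$. Integrating gives the two bounds.

In part 2, the first inequality follows from $\mathcal M(x)\ge(x_j-x_i)^+$. For the second, put $\pi_\ell=\Phi(z_\ell)$. Then
$$M^*=\sum_\ell\omega_\ell+\sum_\ell(\mu_\ell-q)\big(\pi_\ell-\mathbf 1\{\ell\in S(\mu)\}\big).$$
For an exceptional threshold, define the missing $\pi_\ell$ so that $\sum_\ell\pi_\ell=k$. Optimality in $q$ places it in $[0,1]$. In both cases $\pi\in[0,1]^I$ has sum $k$. Since $S(\mu)$ contains the $k$ largest means, the last sum is nonpositive.

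For part 3, expand $\sigma_\ell^2=g_\ell^\top\Sigma g_\ell$ using $\|g_\ell\|_1\le2$, or using $g_\ell=\sum_jb_j(e_\ell-e_j)$.

For part 4 with an exceptional threshold, take the $j$ with $b=e_j$. With a regular threshold, $\sum_jw_jg_j=0$, so some $j\neq\ell$ has $-w_jg_j^\top\Sigma g_\ell\ge\omega_\ell/I$. In particular, $g_\ell^\top\Sigma(e_\ell-e_j)\ge\sigma_\ell^2$. Cauchy–Schwarz gives $\phi(z_j)\ge\phi(z_\ell)/I$. Hence $|z_j|\le|z_\ell|+C$, and $\omega_j\le\omega_\ell$ gives $\sigma_j\le I\sigma_\ell$. The triangle inequality finishes the proof. ∎

Let $\mathcal G$ be the event on which two conditions hold. First, $\|\theta\|^2\le C\log R$. Second, every block of $n$ consecutive entries among the first $R/\min(r_0,r_1)$ of any stream satisfies $n\,\mathrm{kl}(\hat p,\Phi(\beta_L\theta_L))\le5\log R$, where $\hat p$ is its success frequency. For large $C$, Gaussian tails and the Chernoff bound give $\mathbb P(\mathcal G^c)=O(R^{-3})$. Since $\mathrm{OC}\le2k\|\theta\|$, it follows that $\mathbb E[\mathrm{OC};\mathcal G^c]=o(1/R)$.

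**Lemma A.3.** *On $\mathcal G$, under any policy and for all $t\le T$ and all $L$,*
$$\|\mu_t\|^2\le C\log R,\qquad N_L\big(\Phi(\beta_L\mu_{t,L})-\Phi(\beta_L\theta_L)\big)^2\le C\log R,$$
*and $\|x-\mu_t\|_{\Sigma_t^{-1}}\le\Lambda$ for $x\in\{\theta,\mu_T\}$.*

*Proof.* Up to a constant, $F_t(x)$ is the sum of the nonnegative prior term and the terms $N_L\mathrm{kl}(\hat p_L,\Phi(\beta_Lx_L))$. This sum is at most $C\log R$ at $\theta$, and hence also at $\mu_t$ by Lemma A.1(1). With Pinsker's inequality, this proves the first two claims. It also gives $F_t(\theta)\le F_t(\mu_t)+C\log R$.

Next, $F_T(\mu_T)\le F_T(\theta)+I$. On the blocks revealed after round $t$, no vector improves on the log-likelihood of $\theta$ by more than $C\log R$. Thus $F_t(\mu_T)\le F_t(\theta)+C\log R$. Apply Lemma A.1(3). ∎

## Appendix B. Proof of Theorem 1

Fix $\varepsilon\in(0,1)$ and the evaluation type that attains the minimum in $\tau$. Let $\mathcal B$ be the event that $\beta_L^2\mu_{t,L}^2\le2(1-\varepsilon)\log R$ for all $t\le T$ and all $L$ of that type. Let $\gamma$ be the smallest gap between two item utilities. In Steps 1 and 2, assume that $\mathcal G\cap\mathcal B$ holds and that $S(\mu_T)\ne S(\theta)$.

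**Step 1: every round has a useful evaluation.** In any round, $S(\mu)$ differs from $S(x)$ for some $x\in\{\theta,\mu_T\}$. So there are $i\in S(\mu)$ and $j\notin S(\mu)$ with $x_i\le x_j$. Lemma A.3 gives $\mu_i-\mu_j\le\Lambda\sigma_{ij}$. Also $\sigma_{ij}^2\ge c/R$ by (2).

Let $\ell$ maximize $\omega_\ell$. Lemma A.2(2) gives $\omega_\ell\ge e^{-\Lambda}$, so $|z_\ell|\le\Lambda$. Let $j'$ be the item supplied by Lemma A.2(4). Then $|\mu_\ell-\mu_{j'}|\le\Lambda\sigma_\ell$, and by Lemma A.3,
$$\gamma\le|\theta_\ell-\theta_{j'}|\le\Lambda\sigma_\ell .$$

If $|\mu_\ell-\mu_{j'}|\le1$, then $\eta_{\ell j'}\ge c$, so comparing these two items has $u_\ell\ge\gamma^2/\Lambda$. Otherwise $\sigma_\ell\ge1/\Lambda$. On $\mathcal B$, every evaluation of the fixed type has $\eta_L\ge cR^{\varepsilon-1}$, so Lemma A.2(3) supplies one with $u_\ell\ge R^{\varepsilon-1}/\Lambda$. In either case,
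$$\max_LG(L)\ge\omega_\ell\min\{\gamma^2,R^{\varepsilon-1}\}/\Lambda.$$

**Step 2: an error forces a near tie.** Lemmas A.1(2), A.2(1) and A.3 give $G(L)\le\omega_\ell\Lambda/N_L$ for every $L$. While both types are affordable, the evaluation chosen by SA therefore satisfies
$$N_L\le\Lambda\max\{\gamma^{-2},R^{1-\varepsilon}\}.$$
There are order $R$ such rounds, so in one of them the chosen evaluation has $N_L$ of order $R$. For large $R$ this forces $\gamma\le\Lambda/\sqrt R$.

**Step 3: averaging over the prior.** Utility differences have bounded densities, so $\mathbb P(\gamma\le\Lambda/\sqrt R)\le\Lambda/\sqrt R$. It remains to bound $\mathbb P(\mathcal B^c)$.

Let $m_t$ be the posterior mode and $\mu_t^*$ the exact posterior mean. Strong convexity and Lemma A.1(1) give $\|\mu_t-m_t\|_{\Sigma_0^{-1}}^2\le2I$. Integration by parts gives
$$\mathbb E_{p_t}\|\theta-m_t\|^2_{\Sigma_0^{-1}}\le\mathbb E_{p_t}[(\theta-m_t)^\top\nabla F_t(\theta)]=I.$$
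Thus $\|\mu_t-\mu_t^*\|\le C$.

For $L$ of the fixed type, $\beta_L(\mu^*_{t,L}-\mu_{0,L})$ is a martingale. By Jensen's inequality, its moment generating function at $x$ is at most $e^{\tau x^2/2}$. Doob's maximal inequality now gives $\mathbb P(\mathcal B^c)\le R^{-(1-\varepsilon)/\tau+o(1)}$. Since $\mathrm{OC}\le\Lambda$ on $\mathcal G$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

Replacing $(\theta,\theta_0,k)$ by $(-\theta,-\theta_0,I-k)$ and flipping all outcomes preserves the scores and the opportunity cost. We may therefore assume $k\le I-2$.

Fix a large $y$ and a vector $\theta^\circ$ with
$$\theta_1^\circ=y,\qquad\theta_2^\circ=\theta_3^\circ\in[y^2,y^2+1],\qquad|\theta_i^\circ|\in[y^{i-1},y^{i-1}+1]\quad(i\ge4),$$
where exactly $k-1$ of the items $i\ge4$ have positive utility. Through Step 6, run SA without a budget limit on outcomes generated by $\theta^\circ$. Call an evaluation *recurrent* if it is chosen infinitely often. Put
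$$D=2y^{I-1},\qquad d=\max_{i,j\ge1}\sigma_{ij}^2,\qquad G^*=\max_LG(L),\qquad V=\mathrm{Id}+\sum_LN_LLL^\top.$$

Statements are meant for all large $t$. The symbols $O,o,\asymp,\sim$ refer to $t\to\infty$. Their implicit constants, and the constants $c'>0$, may depend on $y$ and on the sample path. The constants $c,C$ do not.

**Step 1: the estimates are stable.** Fix $\varepsilon>0$. The strong law gives $\pm f'_{L,n}(\theta_L^\circ\pm\varepsilon)\ge c'n-O(1)$ for all $n$ and $L$.

Let $m$ be the mode, and consider the errors $m_i-\theta_i^\circ$ together with the value $0$ for index $0$. Suppose an open interval of length $\varepsilon$ separates these values into two groups. Let $U$ be the group that does not contain index $0$. Sum the equations $\partial_iF(m)=0$ over $i\in U$. Evaluations inside $U$ cancel, and convexity gives
$$c'\sum_{L\text{ joining }U\text{ to }U^c}N_L+\frac1s\sum_{i\in U}|m_i-\theta_i^\circ|=O(1).$$
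Two errors that differ by more than $I\varepsilon$ are separated by such an interval. Hence $m$ is bounded, and $m_L\to\theta_L^\circ$ whenever $N_L\to\infty$.

By Lemma A.1(1), $\|\mu-m\|\le C$. On bounded sets $\nabla^2F\asymp V$, so Lemma A.1 gives $\|\mu-m\|_V=O(1)$ and $\Sigma\asymp V^{-1}$. Thus $\mu_L\to\theta_L^\circ$ whenever $N_L\to\infty$, and $G(L)=O(1/N_L)$.

The law of the iterated logarithm gives $F(\theta^\circ)-\min F=O(\log\log t)$. Hence $\|\mu-\theta^\circ\|_V^2=O(\log\log t)$, and
$$(\mu_2-\mu_3)^2/\sigma_{23}^2=O(\log\log t).\tag{3}$$

**Step 2: lower bounds on the best score.** Every item has $\sigma_\ell^2\le d$, and some item has $\sigma_\ell^2\ge d/4$. The threshold conditions place $q$ within $C\sqrt d$ of $[\min_i\mu_i,\max_i\mu_i]$.

If $d\not\to0$, then $d$ is bounded below, because $V$ increases. Lemma A.2(1,3) would then bound $G^*$ below, contradicting $G(L)=O(1/N_L)$ for recurrent $L$. So $d\to0$. The span of the recurrent directions therefore contains every $e_i-e_j$ with $i,j\ge1$, and all estimated differences between items converge to their true values.

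It follows that $|\mu_\ell-q|\le D$. An item with $\sigma_\ell^2\ge d/4$ has $z_\ell^2\le4D^2/d$, so Lemma A.2(1,3) gives
$$G^*\ge e^{-3D^2/d}.\tag{4}$$
Call item $\ell$ *active* if $\sigma_\ell>0$ and $z_\ell^2\le8D^2/d$. By (4), the other items contribute $o(G^*)$ to any score.

Exactly one of items 2 and 3 lies in $S(\mu)$. By (3) and Lemma A.2(2), some item has $\sigma_\ell\ge\omega_\ell\ge\sigma_{23}t^{-o(1)}$. Since $\sigma_{23}^2\ge c/t$, this item has $z_\ell^2=O(\log t)$. Lemma A.2(1,3) gives
$$G^*\ge\sigma_{23}^3\,t^{-o(1)}\ge t^{-2}.\tag{5}$$

**Step 3: only the tied pair is compared infinitely often.** We first show that a comparison $L=e_i-e_j$ is not recurrent if eventually
$$\eta_L\le e^{-y}\min(\eta_{i0},\eta_{j0}).\tag{6}$$
For active $\ell$, condition (6) gives
$$u_\ell(L)\le4e^{-y}\max\{u_\ell(e_i),u_\ell(e_j)\},\qquad u_\ell(L)(1+z_\ell^2)\le\eta_L(d+8D^2)\le9D^2e^{-y}.$$
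By Lemma A.2(1), $\Gamma_\ell(L)\le72D^2e^{-y}(\Gamma_\ell(e_i)+\Gamma_\ell(e_j))$. Therefore $G(L)\le(CD^2e^{-y}+o(1))G^*<G^*$ for large $y$.

Next we show that some rating is recurrent. Choose $\varepsilon>0$ with $(1+2\varepsilon)\beta_0<\beta_1$, and put $\zeta_1=-\theta_I^\circ$ and $\zeta_2=\varepsilon\theta_I^\circ$. The likelihood ratios of $\theta^\circ+\zeta_1\mathbf 1$ and $\theta^\circ+\zeta_2\mathbf 1$ to $\theta^\circ$ are nonnegative martingales of mean one. With probability at least $3/4$, both stay below $8$ forever. We work on this event from now on.

Since $\sum_i\theta_i^\circ=(1+o_y(1))\theta_I^\circ$ as $y\to\infty$, either shift raises the prior term of $F$ by more than $1+\log8$. Hence either shift raises $F$ by more than $1$.

Suppose ratings stop. Write $m=\theta^\circ+\zeta\mathbf 1+o(1)$. The part of $F$ that changes under a common shift is now a fixed continuous function. Optimality of $m$ gives $F(\theta^\circ+\zeta\mathbf 1)\le F(\theta^\circ)+o(1)$. By convexity, $\zeta$ lies between $\zeta_1$ and $\zeta_2$. Thus $|\mu_i-\theta_0|\le(1+2\varepsilon)y^{I-1}$ for every item, and
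$$\eta_{i0}\ge c\,\phi\big(\beta_0(1+2\varepsilon)y^{I-1}\big).$$
On the other hand, $\eta_{Ij}\to\beta_1^2h(\beta_1(\theta_I^\circ-\theta_j^\circ))$ for $j\ge1$. So (6) holds for every comparison involving item $I$. No recurrent evaluation involves that item, which contradicts Step 2.

The recurrent directions therefore span $\mathbb R^I$. Consequently $\mu\to\theta^\circ$, $\Sigma\to0$ and $\eta_L\to J_L(\theta^\circ)$. For every pair of items other than $\{2,3\}$,
$$|\theta_i^\circ-\theta_j^\circ|\ge(1-C/y)\max(|\theta_i^\circ|,|\theta_j^\circ|),$$
and the maximum is at least $y^2$. As $\beta_1>\beta_0$, (6) holds for these pairs. Each item $i\notin\{2,3\}$ is thus compared finitely often and rated infinitely often.

**Step 4: the threshold tracks item 2.** Using the threshold $a(x)=x_2$ shows that $M^*\le I\sqrt d\to0$. By Jensen's inequality, $M^*$ is at least the distance from $q$ to the interval between $\mu_2$ and $\mu_3$. So $q\to\theta_2^\circ$. For $i\notin\{2,3\}$, we obtain $|\mu_i-q|\ge y^2/2$ and
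$$z_i^2\ge\frac{y^4}{4\sigma_i^2}\ge\frac1d,\qquad w_i\le e^{-z_i^2/3}.\tag{7}$$

Consider the last round up to $t$ in which the most frequent evaluation was chosen. In that round $G^*=O(1/t)$, so (4) and (5) give $d=O(1/\log t)$ and $\sigma_{23}\le t^{-1/3+o(1)}$. Both bounds persist to round $t$, because $\Sigma\asymp V^{-1}$. Hence $w_i\le t^{-c'}$ for $i\notin\{2,3\}$.

An exceptional threshold must have $b\in\{e_2,e_3\}$. For a regular one, $\Phi(z_2)+\Phi(z_3)=1+o(1)$. If $z_2$ and $z_3$ have the same sign, both are $o(1)$. Otherwise $\min(|z_2|,|z_3|)\le|\mu_2-\mu_3|/\sigma_{23}$. By (3), $w_2+w_3\ge t^{-o(1)}$, so $b_i\le t^{-c'}$ for $i\notin\{2,3\}$. For both kinds of threshold,
$$\|b-e_2\|_\Sigma\le t^{-c'}.\tag{8}$$

**Step 5: rounds in which an untied item is rated.** Fix $i\notin\{2,3\}$. Row $i$ of $\Sigma^{-1}$ has diagonal entry $\lambda_{i0}+O(1)$ and bounded off-diagonal entries. Also $\lambda_{i0}\sim N_{i0}J_{i0}(\theta^\circ)\to\infty$. For every vector $x$, therefore,
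$$(\Sigma x)_i=\big(x_i+O(\|\Sigma x\|_\infty)\big)/\lambda_{i0}.\tag{9}$$
This gives $\Sigma_{ii}\sim1/\lambda_{i0}$ and $\Sigma_{ij}=o(\Sigma_{ii})$ for $j\ne i$. Hence $\Sigma_{ii}+\Sigma_{22}\sim\sigma_{i2}^2\le d$, and every diagonal entry of $\Sigma$ is $O(d)$.

For active $\ell$ and any rating $e_j$, it follows that $u_\ell(e_j)(1+z_\ell^2)=O(1)$. Lemma A.2(1) then gives $w_\ell\|\Sigma g_\ell\|_\infty^2=O(G^*)$. Moreover, $\sum_\ell w_\ell(g_\ell)_i^2=w_i(1-b_i)\le w_i$. In a round in which item $i$ is rated, (9) now yields
$$r_0G^*\le\eta_{i0}\sum_{\ell\text{ active}}w_\ell(\Sigma g_\ell)_i^2+o(G^*)\le\frac{2\eta_{i0}w_i}{\lambda_{i0}^2}+o(G^*).$$
Thus
$$r_0G^*\le3\eta_{i0}w_i\Sigma_{ii}^2.\tag{10}$$
By (7), $G^*\le e^{-z_i^2/3}$. Comparing with (4) and (5) gives $z_i^2\le\min\{9D^2/d,\,6\log t\}$. Using (7) and then (8), we conclude that in such a round
$$\sigma_i^2\ge\max\Big\{\frac d{D^2},\frac{y^4}{24\log t}\Big\},\qquad\sigma_i^2\sim\Sigma_{ii}+\Sigma_{22}.\tag{11}$$

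**Step 6: item 1 is rated rarely.** In a round in which item 4 is rated, $\Gamma_4(e_2)\le r_0G^*$. By Lemma A.2(1) and (10),
$$\min\Big\{\eta_{20}(\Sigma g_4)_2^2,\ \frac{\sigma_4^2}{1+z_4^2}\Big\}\le24\eta_{40}\Sigma_{44}^2.$$
For large $y$, $\eta_{40}\le e^{-3y}\eta_{20}\le e^{-3y}$. The second entry of the minimum is at least $\sigma_4^4/(2D^2)$, which exceeds the right side by (11). Therefore $|(\Sigma g_4)_2|\le e^{-y}\Sigma_{44}$.

By (8), (9) and (11), $(\Sigma g_4)_2=-\Sigma_{22}+o(\Sigma_{22}+\Sigma_{44})$. So $\Sigma_{22}\le2e^{-y}\Sigma_{44}$ in these rounds.

The contribution of each possible observation to $\lambda_L$ converges to a positive limit. Between consecutive ratings of item 4, $\Sigma_{22}$ therefore grows by at most a factor $1+o(1)$. Over the same period, $\Sigma_{44}\sim1/\lambda_{40}$ changes by a factor $1+o(1)$. Thus, in every late round,
$$\Sigma_{22}\le3e^{-y}\Sigma_{44}\le4e^{-y}d.$$

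When item 1 is rated, (11) now gives $\Sigma_{22}\le4e^{-y}D^2\sigma_1^2\le\sigma_1^2/4$. Hence $\Sigma_{11}\ge\sigma_1^2/2\ge y^4/(48\log t)$. Since $1/\Sigma_{11}\sim N_{10}J_{10}(\theta^\circ)$, for all large $t$ we have
$$N_{10}\,J_{10}(\theta^\circ)\le50\,y^{-4}\log t.\tag{12}$$

**Step 7: change of measure.** We finish in the manner of Lai and Robbins (1985). The run with budget $R$ agrees with the unlimited run except for a bounded number of final evaluations. Step 1 uses only the counts, so $\mu_T\to\theta^\circ$. Item 1 is therefore not selected for large $R$.

Let $\theta'$ agree with $\theta^\circ$, except that $\theta_1'\in[y^2+3,y^2+4]$ and $\theta_2'=\theta_2^\circ+\Delta/\sqrt R$ with $\Delta\in[0,1]$. Under $\theta'$, omitting item 1 costs at least $1$.

Put $x=\beta_0(y-\theta_0)$. The relative entropy of one rating of item 1, under $\theta^\circ$ relative to $\theta'$, is at most
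$$\Phi(-x)\log\frac1{\Phi(-\beta_0(\theta_1'-\theta_0))}\le Cy^4\Phi(-x)\le Cy^2J_{10}(\theta^\circ).$$
By (12) and the strong law, these ratings contribute at most $Cy^{-2}\log R$ to the log-likelihood ratio of $\theta^\circ$ to $\theta'$. The comparisons involving item 1 contribute $O(1)$. All other evaluations contribute $O(\sqrt{\log\log R})$, by Taylor expansion and the law of the iterated logarithm.

So for large $R$, with probability at least $1/2$ under $\theta^\circ$, item 1 is omitted and the likelihood ratio is at most $R^{C/y^2}$. Hence
$$\mathbb P_{\theta'}(1\notin S(\mu_T))\ge\tfrac12R^{-C/y^2}.$$
Integrate over $(\theta_1',\Delta,\theta_3^\circ,\dots,\theta_I^\circ)$. The Jacobian is $R^{-1/2}$, and $p_0$ is bounded below on this region. Fatou's lemma gives $\liminf R^{1/2+C/y^2}\mathrm{EOC}_R>0$. Since $y$ can be arbitrarily large, the theorem follows. Corollary 1 follows from Theorem 1, because $\tau\le s\beta_0^2$. ∎

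## Appendix D. Proof of Theorem 3

Partition the utility vectors according to the pair $\{i,j\}$ in positions $k$ and $k+1$. On each part, write
$$\theta=\vartheta+\frac{\Delta}{\sqrt R}\,\nu,\qquad\vartheta\in\mathcal T_{ij},\qquad\nu=\frac{e_i-e_j}2 .$$
The Jacobian is $R^{-1/2}$. Put $v=v(\vartheta_i)$ and $J_L=J_L(\vartheta)$. Since $h\le2/\pi$, the definition of $v$ gives
$$J_L(L^\top\nu)^2\le r_L/v\qquad\text{for every }L.\tag{13}$$
We also have
$$\int_{\mathbb R}|\Delta|\,\Phi(-|\Delta|/\sqrt v)\,d\Delta=v/2.\tag{14}$$

We use the martingale central limit theorem in the following form (Hall and Heyde 1980, Corollary 3.1). Suppose the increments of a martingale array tend uniformly to zero, and the sum of their conditional variances tends in probability to a constant. Then the terminal value is asymptotically centered normal with that variance.

### D.1. Lower bound

Fix $\vartheta$ and $\Delta>0$, and let $\theta^\pm=\vartheta\pm\Delta\nu/\sqrt R$. By (13), every policy satisfies $R^{-1}\sum_LN_LJ_L(L^\top\nu)^2\le1/v$. After it stops, add free comparisons of $i$ and $j$ until this quantity is $1/v+O(1/R)$. The selection ignores them.

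Let $Z_R$ be $R^{-1/2}$ times the derivative of the log-likelihood at $\vartheta$ in direction $\nu$. Under $\vartheta$, $Z_R$ converges in distribution to $Z_\infty\sim N(0,1/v)$. Observed information differs from its conditional mean by bounded martingale increments, and $\kappa$ is Lipschitz. Taylor expansion therefore shows that the likelihood ratios of $\theta^\pm$ to $\vartheta$ are
$$\exp\{\pm\Delta Z_R-\Delta^2/(2v)+o_{\mathbb P}(1)\}.$$

The correct sets under $\theta^+$ and $\theta^-$ differ. So the two error probabilities sum to at least the expectation of the smaller likelihood ratio. The lower limit of this sum is at least
$$\mathbb E\exp\{-\Delta|Z_\infty|-\Delta^2/(2v)\}=2\Phi(-\Delta/\sqrt v).$$
For large $R$, each error costs at least $\Delta/\sqrt R$. Fatou's lemma and (14) prove part 1. ∎

### D.2. Upper bound

**Step 1: reduction to one near tie.** Work on $\mathcal G$, after the warm start. Lemma A.3 gives
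$$|\Phi(\beta_L\mu_L)-\Phi(\beta_L\theta_L)|\le C\log R/\sqrt R\qquad\text{for every }L.$$
Two items can therefore be misordered only if their utilities differ by at most $\epsilon_R=C\log R/\sqrt R$. Hence $\mathrm{OC}\le k\epsilon_R$, and $\mathrm{OC}=0$ unless $|\theta_i-\theta_j|\le\epsilon_R$.

Among vectors with this near tie, those with $\|\theta\|>(\log R)^{1/4}$ contribute $O(\epsilon_R^2e^{-c\sqrt{\log R}})$ to the EOC. Those with a third item within $R^{-2/5}$ of the pair contribute $O(\epsilon_R^2R^{-2/5})$. Both amounts are $o(1/R)$.

We restrict to the remaining vectors with $|\theta_i-\theta_j|\le\epsilon_R$. For these, the only possible error is to exchange $i$ and $j$. The estimates in Steps 2–4 are uniform over these vectors and over the rounds after the warm start.

**Step 2: linearization.** Put $A=\sum_LN_LJ_LLL^\top$ and $\xi_L(n)=-f'_{L,n}(\theta_L)$. The warm-start ratings give
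$$R^{1-o(1)}\mathrm{Id}\preceq A\preceq CR\,\mathrm{Id},\qquad\|\mu-\theta\|\le R^{-1/2+o(1)}.$$
Lemma A.1(2) then gives $\|\Sigma\|\le R^{-1+o(1)}$. The Hessian of $F$ is $CR$-Lipschitz, and $\nabla^2F(\theta)=A+O(R^{1/2+o(1)})$ on $\mathcal G$. Expanding both equations in (2) at $\theta$ yields
$$\Sigma=A^{-1}+O(R^{-3/2+o(1)}),\qquad\mu-\theta=A^{-1}\sum_L\xi_L(N_L)L+O(R^{-1+o(1)}).\tag{15}$$
Also $\eta_L=J_L+o(1)$.

Let $\psi=A^{-1}(e_i-e_j)$, $\psi_0=0$, and $\rho=\psi_i-\psi_j\ge c/R$. Consider the graph on $\{0,\dots,I\}$ with edge weights $N_LJ_L$. The function $\psi$ is harmonic at every vertex other than $i$ and $j$. This includes vertex $0$, because $\mathbf 1^\top(e_i-e_j)=0$. The maximum principle gives
$$|L^\top\psi|\le\rho\qquad\text{for every }L.\tag{16}$$

**Step 3: the score depends only on the pair.** Suppose $i\in S(\mu)$ and $j\notin S(\mu)$; the other case is symmetric. The function $\mathcal E(x)=\mathcal M(x)-(x_j-x_i)^+$ is nonnegative. Comparing the optimal threshold with $a(x)=x_i$ gives, for $Y\sim N(\mu,\Sigma)$,
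$$\mathbb E\,\mathcal E(Y)\le\sum_{\ell\ne i,j}\Psi(|\mu_\ell-\mu_i|,\sigma_{\ell i})\le e^{-R^{1/10}}.$$
The density of $N(\mu,\Sigma-\eta_L\Sigma LL^\top\Sigma)$ is at most $(1-\delta_L)^{-1/2}\le2$ times that of $N(\mu,\Sigma)$. So the expectation of $\mathcal E$ under it is at most $2e^{-R^{1/10}}$.

Up to this error, $r_LG(L)$ is the decrease in $\Psi(\mu_i-\mu_j,\sigma_{ij})$ when $\sigma_{ij}^2$ falls by $\eta_L((e_i-e_j)^\top\Sigma L)^2$. Put $z=(\mu_i-\mu_j)/\sigma_{ij}$. Since $z\le R^{o(1)}$ and $\delta_L\le R^{-1+o(1)}$, this decrease can be linearized. By (15) and (16),
$$r_LG(L)=\frac{\phi(z)}{2\sigma_{ij}}\Big(J_L(L^\top\psi)^2+o(\rho^2)\Big).$$

**Step 4: precision grows at the optimal rate.** The direct comparison has $|L^\top\psi|=\rho$, and a rating of $i$ or of $j$ has $|L^\top\psi|\ge\rho/2$. Thus $\max_LJ_L(L^\top\psi)^2/r_L\ge\rho^2/v$. While both types are affordable, SA chooses an $L$ with
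$$J_L(L^\top\psi)^2\ge(1-o(1))\,r_L\rho^2/v .$$
By the Sherman–Morrison formula, this evaluation lowers $\rho$ by $J_L(L^\top\psi)^2/(1+J_LL^\top A^{-1}L)$. It therefore raises $1/\rho$ by at least $(1-o(1))r_L/v$. Summing over rounds gives, at termination,
$$\rho\le(1+o(1))\,v/R.\tag{17}$$

**Step 5: the error probability.** By (15), the terminal estimation error of the gap, multiplied by $\sqrt R$, is
$$E_R=\sqrt R\sum_L(L^\top\psi)\,\xi_L(N_L)+o(1).$$
Each increment of $\xi_L$ is $\beta_L$ times the conditional mean of the standard normal probit noise given the outcome. Its fourth moment is therefore at most $3$. By (16), (17) and Doob's $L^4$ inequality, the probability of an error on $\mathcal G$ is at most $\min\{1,C\Delta^{-4}\}$. Also $p_0(\theta)\le2p_0(\vartheta)$ for large $R$. These bounds allow dominated convergence, so it suffices to fix $(\vartheta,\Delta)$ with $\Delta\neq0$.

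By (13), $\nu^\top A\nu\le R/v$. Since $\nu^\top A\psi=1$,
$$0\le\|\psi-\rho\nu\|_A^2=\rho\,(\rho\,\nu^\top A\nu-1).$$
With (17), this gives $R\rho\to v$, $\nu^\top A\nu/R\to1/v$, and $\|\psi-\rho\nu\|_A^2=o(1/R)$.

The coefficients $\zeta_L=R\,L^\top(\psi-\rho\nu)$ are thus bounded and satisfy $N_L\zeta_L^2=o(R)$. We claim that $\zeta_L\xi_L(N_L)/\sqrt R\to0$ in probability. When $N_L>\varepsilon R$, we have $\zeta_L=o(1)$, while $\max_{n\le CR}|\xi_L(n)|/\sqrt R$ is bounded in probability. When $N_L\le\varepsilon R$, use $\mathbb E\max_{n\le\varepsilon R}\xi_L(n)^2\le4\varepsilon R$. Letting $\varepsilon\to0$ proves the claim.

Consequently,
$$E_R=\frac v{\sqrt R}\sum_L(L^\top\nu)\,\xi_L(N_L)+o_{\mathbb P}(1).$$
The first term is the terminal value of a martingale whose conditional variances sum to $v+o_{\mathbb P}(1)$. So $E_R$ converges in distribution to $N(0,v)$, and the error probability tends to $\Phi(-|\Delta|/\sqrt v)$. Integrating with (14) and summing over the pairs gives $R\cdot\mathrm{EOC}_R\to C^*$. ∎
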